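# On estimating the ruin probability for large initial surplus in the classical risk model with an analytic claim tail

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the relative error in estimating the ruin probability $\psi(u)$ when the initial surplus $u$ grows with the number $n$ of observed claims. We assume that the log-quantile of the claims, as a function of the log return period, is analytic and of regular growth in a half-plane. This nonparametric class contains the exponential, Gamma, Weibull, lognormal and finite-mean Pareto distributions. We construct one explicit kernel estimator that does not use the type of the tail. At each distribution of the class, and for all $u$ at once, its error is below a two-point lower bound for all estimators based on $n^{1-\eta}$ claims, for any fixed $\eta\in(0,1)$.

We find the minimax exponent over the class on the range where a claim exceeds $u$ with probability $\overline F(u)\ge n^{-k}$. It is positive for every $k$, so polynomial accuracy persists far beyond the largest observed claim. For subexponential integrated tails, locally uniform consistency ends at $-\log\overline F(u)\sim(\log n)^2/(2\pi^2\log\log n)$. For tails with exponential decay rate $\beta$ and adjustment coefficient $R<\beta$, it ends at $u=n^{\omega+o(1)}$, where $\omega=\min\{\frac12,\frac2\pi\arccos\sqrt{R/\beta}\}$. All results are asymptotic.

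**Keywords:** Ruin probability; Large initial surplus; Kernel; Analytic continuation; Relative error; Minimax rate.

## 1 Introduction

In the classical risk model the surplus at time $t$ is
$$U_t=u+ct-\sum_{j=1}^{N_t}X_j .$$
Here $u\ge0$ is the initial surplus, $c>0$ is the premium rate, and claims arrive by a Poisson process $\{N_t\}$ of intensity $\lambda$. The claim sizes are positive, i.i.d. and independent of the arrivals, with distribution function $F=1-\overline F$ and mean $\mu<c/\lambda$. The ruin probability is
$$\psi(u)=\psi_F(u)=\mathbb P\Big(\inf_{t\ge0}U_t<0\Big).$$
We take $c$ and $\lambda$ as known and observe $X_1,\dots,X_n$.

For fixed $u$, nonparametric estimators of $\psi(u)$ were studied by Frees (1986), Hipp (1989), Croux and Veraverbeke (1990) and Pitts (1994), among others. Zhang, Yang and Yang (2014) combined kernel smoothing with Fourier inversion and proved $\sqrt n$-consistency. Their simulations showed a "curse" of large initial surplus, which they could not remove for heavy-tailed claims. They suggested first checking the tail behaviour and then estimating an asymptotic formula, and left the problem open. Solvency concerns small values of $\psi(u)$, so the relevant loss here is the relative error.

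Work on large $u$ usually fixes the type of tail. For light tails one estimates the adjustment coefficient, see Grandell (1979), and Henkes et al. (2026) study capital rules on the large deviation scale. For heavy tails, Huang et al. (2024) show how missing tail data spoil estimates of rare-event probabilities for sums. The extrapolation of Weissman (1978) presupposes a Pareto-type tail, and Albert et al. (2020) quantify the extrapolation error of extreme value approximations. The tail limit of de Valk (2016) covers Pareto, lognormal and Weibull tails together at levels $n^{-k}$. Under that limit alone, however, consistency concerns the logarithm of the probability and leaves a factor $n^{o(1)}$ undetermined.

In this paper we show that under one analyticity condition (Assumption F) the tail need not be classified, and we determine how much of the curse remains. A single kernel estimator is locally optimal at every such $F$ and every $u$, up to replacing $n$ by $n^{1-\eta}$ (Theorem 1). Over the subclass whose local Pareto index is eventually at least two, the minimax relative error on $\{u:\overline F(u)\ge n^{-k}\}$ is $n^{-\kappa(k)+o(1)}$, where
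$$\kappa(k)=\begin{cases}\dfrac{1-k}2,&0\le k\le 2/\pi,\\[2mm] \dfrac1\pi\arcsin\dfrac2{\pi k}-\dfrac12\Big(k-\sqrt{k^2-4/\pi^2}\Big),&k\ge2/\pi .\end{cases}\tag{1.1}$$
Counting the claims above $u$ gives the exponent $(1-k)/2$ and nothing for $k\ge1$. Smoothing therefore gains a power of $n$ exactly when $k>2/\pi$. Theorem 2 proves this and also covers infinite variance. Theorems 3 and 4 locate the surplus at which estimation becomes impossible, in the subexponential and Cramér cases respectively.

The method borrows from stable analytic continuation. The kernel comes from Carleman's quenching function (see Aizenberg (1993)), and the lower bound discretizes an equilibrium measure, as is usual in weighted potential theory (Saff and Totik (1997)). Power laws for continuation from inexact data are given by Demanet and Townsend (2019) and Trefethen (2020), and statistical versions by Ibragimov (2001). Closest in method are Batenkov et al. (2019), who extrapolate entire functions from data with a position-dependent noise level. Judging an estimator at each distribution against one alternative follows Cai and Low (2015).

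Section 2 constructs the estimator. Section 3 gives the assumptions and the main results, Section 4 verifies the assumptions for standard claim distributions, and Section 5 concludes. The technical proofs are in Appendices A and B.

## 2 The estimator

Put
$$\Lambda(y)=-\log\overline F(y),\qquad Q(s)=\inf\{y:\overline F(y)\le e^{-s}\},\qquad q(s)=\log Q(s),\quad s>0 .$$
Then $Q(s)>y$ if and only if $s>\Lambda(y)$. Hence $Q(E)$ has law $F$, where $E$ always denotes a standard exponential variable.

For a function $p\ge0$ on $(0,\infty)$ with $\int p\le1$ and for $u\ge0$, let
$$\Psi[p](u)=\sum_{j\ge1}\int p(y_1)\cdots p(y_j)\,\mathbf 1_{(y_1+\dots+y_{j-1}\le u<y_1+\dots+y_j)}\,dy_1\cdots dy_j ,\tag{2.1}$$
and set $\Psi[p](u)=1$ for $u<0$. The Pollaczek–Khinchine formula says that $\psi_F=\Psi[\lambda\overline F/c]$. We shall estimate $q$, which gives an estimator of $F$, and insert the latter in this formula.

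The function $\kappa$ in (1.1) is positive, decreasing and convex, with $\kappa'\ge-\frac12$. Moreover
$$\kappa'(z)=-\tfrac12\Big(1-\sqrt{1-4/(\pi z)^2}\Big)\quad(z\ge2/\pi),\qquad \kappa(z)=\frac{1+O(z^{-2})}{\pi^2z}\quad(z\to\infty).\tag{2.2}$$
For $n\ge16$ define
$$L=\log n,\qquad a=\log L,\qquad b=\frac{2L}\pi,\qquad S=L+\frac{L^2}{2\pi^2\log(aL)},$$
$$V(x)=L\kappa(x/L),\qquad \theta(t)=\int_t^b\frac{\sqrt{b^2-v^2}}{2v}\,dv .$$
Our kernel is
$$K(x,t)=\frac1\pi\,e^{(L-t)/2-V(x)}\Big(\frac{2x}{x+t}\Big)^2\,\frac{\sin\theta(t)}{x-t},\qquad 0<t<b<x.\tag{2.3}$$

Let $X_{(1)}\ge\dots\ge X_{(n)}$ be the ordered claims and let $\tilde q(s)=\log X_{(\lceil ne^{-s}\rceil)}$. Set $\hat q(s)=\tilde q(s)$ for $s\le a+b+1$, and
$$\hat q(s)=\tilde q(a)+\int_0^bK(s-a,t)\,[\tilde q(a+t)-\tilde q(a)]\,dt,\qquad s>a+b+1 .\tag{2.4}$$
This is a linear combination of logarithms of order statistics. Given the sample, let $\hat F_n$ be the law of $\exp\hat q(E\wedge S)$, and put $\hat p_n=\lambda(1-\hat F_n)/c$. The estimator is
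$$\hat\psi_n(u)=\Psi[\hat p_n](u),\tag{2.5}$$
with $\hat\psi_n\equiv1$ if $\int\hat p_n>1$. It is the ruin probability for claims with law $\hat F_n$. All its tuning constants depend on $n$ alone.

**Remark 1** *The estimator does not depend on the monetary unit. If $\lambda$ is replaced by an estimator with error $O_{\mathbb P}(n^{-1/2})$, the upper bounds below remain true with probability tending to one. Indeed, they use only (3.2), and there $\delta_n\ge Ln^{-1/2}$.*

## 3 Assumptions and asymptotic properties

Let $M\ge2$ and $0<\gamma<1$.

**Assumption F**

(F1) The restriction of $q$ to $[M,\infty)$ extends holomorphically to a neighbourhood of $\{\operatorname{Re}z\ge M\}$, and
$$|q'(z)|\le Mq'(s)\,(1+s/|z|),\qquad \operatorname{Re}z\ge M,\quad s\ge M;$$

(F2) $1/(Ms)\le q'(s)\le\gamma$ for $s\ge M$;

(F3) $1/M\le\lambda\mu/c\le1-1/M$.

We write $\mathcal F(M,\gamma)$ for this class, which increases with $M$ and $\gamma$. We say that $F$ satisfies Assumption F if it lies in one of these classes.

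**Remark 2** *If $f$ is the density in the tail, then $1/q'(s)$ is the local Pareto index $yf(y)/\overline F(y)$ at $y=Q(s)$. No smoothness is required below $Q(M)$. The class is nonparametric in the tail as well. Indeed, $q'$ may be multiplied by $1+g$ for any holomorphic $g$ that is small on the half-plane and real on the real axis, at the cost of enlarging $M$ and $\gamma$.*

From now on $p=\lambda\overline F/c$ and $\overline F_e(u)=\mu^{-1}\int_u^\infty\overline F(y)dy$. Inequalities involving $n$ are asserted for large $n$. The letter $C$ denotes a positive constant that may change from place to place. In Propositions 1 and 3, the constants and the threshold for $n$ depend only on $M$ and $\gamma$. Where $F$ is fixed, they may depend on $F$ and on the other fixed parameters.

The precision available at tail level $e^{-s}$ is described by
$$\delta_n(s)=a^3\,(s\wedge S+L)\,e^{-V(s\wedge S)},\qquad s\ge0 .$$
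This function is nondecreasing. By (2.2) we have $V(S)=2\log(aL)+o(1)$, and therefore
$$\delta_n(S)\asymp1,\qquad \delta_n(s+1)\le C\delta_n(s),\qquad\delta_n(s)\le L^3e^{-V(s)} .\tag{3.1}$$

**Proposition 1** *Let $F\in\mathcal F(M,\gamma)$. On an event $\Omega_n$ of probability at least $1-2n^{-2}$,*
$$|\hat p_n(y)-p(y)|\le C\,\delta_n(\Lambda(y))\,p(y)\qquad\text{for all }y>0.\tag{3.2}$$

Call $(F_n)$ a *neighbouring sequence* of $F\in\mathcal F(M,\gamma)$ if its log-quantile functions satisfy
$$q_n=q\ \text{ on }(0,M],\qquad q_n(s)=q(s)+\int_M^sq'(t)g_n(t)\,dt\quad(s\ge M),$$
where $g_n$ is holomorphic on $\{\operatorname{Re}z>0\}$, nonnegative on $(0,\infty)$, and $\sup|g_n|\to0$. Then $\overline F_n\ge\overline F$, and the means converge by dominated convergence. Hence $F_n\in\mathcal F(M',\gamma')$ eventually, for all $M'>M$ and $\gamma'\in(\gamma,1)$.

The next result shows that a single alternative matches (3.2) at all tail levels at once.

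**Proposition 2** *Fix $F\in\mathcal F(M,\gamma)$ and $0<\eta<1$. There is a neighbouring sequence $(G_n)$ with the following properties.*

*(i) The total variation distance between samples of size $\lfloor n^{1-\eta}\rfloor$ from $F$ and from $G_n$ tends to zero.*

*(ii) For $y\ge Q(M+1)$,*
$$\overline G_n(y)-\overline F(y)\ge L^{\eta/2}\,\delta_n(\Lambda(y))\,\overline F(y).\tag{3.3}$$

*(iii) If $sq'(s)$ is bounded on $[M,\infty)$, then $\sup_s|q_n(s)-q(s)|\to0$.*

To pass from (3.2) to the ruin probability, define
$$\bar\delta_n(t)=\int_0^\infty\delta_n(t+v)e^{-(1-\gamma)v}dv,\qquad\Delta_n(s)=s\max_{0\le t\le s}\frac{\bar\delta_n(t)}{1+t}.$$

**Proposition 3** *There is a constant $C$ such that, if $F\in\mathcal F(M,\gamma)$, $s\ge M$ and $\Delta_n(s)\le1/C$, then on $\Omega_n$*
$$\sup_{u:\,\Lambda(u)\le s}\big|\hat\psi_n(u)/\psi(u)-1\big|\le C\Delta_n(s).$$

Our first theorem needs no classification of the tail and no restriction on $u$.

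**Theorem 1** *Let $F$ satisfy Assumption F and let $0<\eta<1$. Take $G_n$ from Proposition 2 and put $D_n(u)=\psi_{G_n}(u)-\psi_F(u)>0$. Then under $F$*
$$\sup_{u\ge0}\frac{|\hat\psi_n(u)-\psi_F(u)|}{D_n(u)}\longrightarrow0\quad\text{in probability}.$$
*On the other hand, if $T$ ranges over all estimators based on $\lfloor n^{1-\eta}\rfloor$ claims, then*
$$\liminf_{n\to\infty}\ \inf_{u\ge0}\ \inf_T\ \max_{H\in\{F,G_n\}}\mathbb P_H\big(|T-\psi_H(u)|\ge D_n(u)/2\big)\ge\tfrac12 .$$

**Proof.** Put $r=L^{\eta/4}\delta_n(\Lambda)p$, $r_n=\lambda(\overline G_n-\overline F)/c\ge0$ and $y_0=Q(M+1)$. By (3.3), $r\le L^{-\eta/4}r_n$ on $[y_0,\infty)$. In particular $D_n>0$ by Lemma 4(iii). Since $\delta_n(\Lambda)$ is nondecreasing, $\int_0^{y_0}r\le C\int_{y_0}^\infty r$. Hence $\int_y^\infty r\le\int_y^\infty r_n$ for every $y\ge0$, and Lemma 4(ii) gives $\Psi[p+r]\le\psi_{G_n}$. On $\Omega_n$ we have $|\hat p_n-p|\le CL^{-\eta/4}r$, so Lemma 4(i) yields $|\hat\psi_n-\psi|\le CL^{-\eta/4}D_n$.

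The two events $\{|T-\psi_H(u)|<D_n(u)/2\}$, $H=F,G_n$, are disjoint. By Proposition 2(i), their probabilities under the respective laws sum to at most $1+o(1)$, uniformly in $T$ and $u$. $\square$

We now compute the rates. Say that a relative error $\rho_n<1$ is *unattainable at* $(F,u_n)$ if, for some neighbouring sequence $(F_n)$,
$$\liminf_{n\to\infty}\ \inf_T\ \max_{H\in\{F,F_n\}}\mathbb P_H\big(|T/\psi_H(u_n)-1|>\rho_n\big)\ge\tfrac12,$$
where $T$ now ranges over all estimators based on $n$ claims.

In the lower bounds we always take $F_n=G_{n^*}$ with $n^*=\lceil n^{1/(1-\eta)}\rceil$. By the argument just used, $\rho_n$ is then unattainable as soon as
$$\psi_{F_n}(u_n)/\psi(u_n)-1>2\rho_n/(1-\rho_n).\tag{3.4}$$
For fixed $z>0$ we have
$$\delta_{n^*}(zL)=n^{-\kappa((1-\eta)z)/(1-\eta)+o(1)},\tag{3.5}$$
and $\kappa((1-\eta)z)/(1-\eta)\to\kappa(z)$ as $\eta\downarrow0$.

For $0\le\gamma<1$ and $k\ge0$ let
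$$\kappa_\gamma(k)=\min_{z\ge k}\{\kappa(z)+(1-\gamma)(z-k)\}.$$
This function is positive and continuous in $(\gamma,k)$. If $\gamma\le\frac12$, then $\kappa_\gamma=\kappa$. If $\gamma>\frac12$, then by (2.2) the minimum is attained at the larger of $k$ and $1/(\pi\sqrt{\gamma(1-\gamma)})$. In particular
$$\kappa_\gamma(0)=\min\Big\{\frac12,\ \frac2\pi\arccos\sqrt\gamma\Big\}.\tag{3.6}$$

**Theorem 2** *(i) Let $k>0$. With probability tending to one, uniformly over $F\in\mathcal F(M,\gamma)$,*
$$\sup_{u:\,\overline F(u)\ge n^{-k}}\big|\hat\psi_n(u)/\psi(u)-1\big|\le(\log n)^7\,n^{-\kappa_\gamma(k)} .$$

*(ii) Let $F$ satisfy Assumption F, let $F_e$ be subexponential, and let $q'(s)\to\gamma_0\in[0,1)$. If $\overline F(u_n)=n^{-k+o(1)}$ with $k\ge0$, then $n^{-\kappa_{\gamma_0}(k)-\epsilon}$ is unattainable at $(F,u_n)$ for every $\epsilon>0$.*

**Proof.** (i) By (3.1), $\delta_n(kL+v)e^{-(1-\gamma)v}\le L^3n^{-\kappa_\gamma(k)}$ for all $v\ge0$. We use this for $v\le L^2$ and the boundedness of $\delta_n$ for $v>L^2$, and obtain $\bar\delta_n(kL)\le2L^5n^{-\kappa_\gamma(k)}$. Since $\Delta_n(kL)\le kL\,\bar\delta_n(kL)$, Proposition 3 gives the claim.

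(ii) If $F_e$ is subexponential, then $\psi(u)\sim\lambda\mu\overline F_e(u)/(c-\lambda\mu)$ as $u\to\infty$ (Embrechts and Veraverbeke (1982)). Hence $\psi\le C\overline F_e$. Lemma 4(iii) and (3.3) now give, for every $t\ge\Lambda(u)\vee(M+1)$,
$$\frac{\psi_{F_n}(u)}{\psi(u)}-1\ge C^{-1}L^{\eta/2}\,\delta_{n^*}(t)\,\frac{\overline F_e(Q(t))}{\overline F_e(u)} .\tag{3.7}$$
By (A.6) and (F2), $\overline F_e(Q(t))=e^{-(1-\gamma_0+o(1))t}$ as $t\to\infty$. Take $u=u_n$ and $t=zL$ with $z>k$. The last fraction in (3.7) is then at least $n^{-(1-\gamma_0)(z-k)+o(1)}$. Choose $z$ nearly optimal in the definition of $\kappa_{\gamma_0}(k)$, and then $\eta$ small. By (3.5), the right side of (3.7) exceeds $n^{-\kappa_{\gamma_0}(k)-\epsilon/2}$, and (3.4) follows. $\square$

**Remark 3** *Apply (ii) to exact Pareto laws with $q'\equiv\gamma_0$ and let $\gamma_0\uparrow\gamma$. Together with (i), this shows that $\kappa_\gamma(k)$ is the minimax exponent over $\mathcal F(M,\gamma)$ for every sufficiently large $M$. For fixed $u$ and Pareto index $\alpha\in(1,2)$, formula (3.6) gives the optimal exponent $\frac2\pi\arccos\alpha^{-1/2}$. This exceeds the exponent $1-1/\alpha$ of the sample mean.*

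**Remark 4** *Bounds on finitely many derivatives cannot replace (F1). Let $q'\equiv\gamma_0<\frac12$ and $k>1$. Take a smooth $\chi\not\equiv0$ with values in $[0,1]$ and compact support in $(1,k)$, and replace $q'(s)$ by $\gamma_0(1+\chi(s/L))$. The $j$th derivative of the change is $O(s^{-j})$ for each $j$, and the sample is unchanged with probability tending to one. But the tail beyond level $n^{-k}$ is multiplied by at least $n^{\frac12\int\chi}$. By Lemma 4(iii), $\psi$ at that level is also multiplied by at least a power of $n$.*

**Theorem 3** *Let $H_n=(\log n)^2/(2\pi^2\log\log n)$ and $0<\epsilon<1$.*

*(i) Uniformly over $F\in\mathcal F(M,\gamma)$,*
$$\sup_{u:\,\Lambda(u)\le(1-\epsilon)H_n}\big|\hat\psi_n(u)/\psi(u)-1\big|\longrightarrow0\quad\text{in probability}.$$

*(ii) If $F$ satisfies Assumption F, $F_e$ is subexponential and $\Lambda(u_n)\ge(1+\epsilon)H_n$, then every constant $\rho\in(0,1)$ is unattainable at $(F,u_n)$.*

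**Proof.** (i) Let $s=(1-\epsilon)H_n$. Since $\bar\delta_n(t)\le C\delta_n(t+L)+Cn^{-(1-\gamma)}$, the terms with $t\le L$ contribute at most a negative power of $n$ to $\Delta_n(s)$. The terms with $L\le t\le s$ contribute at most $Ca^3L^2e^{-V(s+L)}+o(1)$. By (2.2), $V(s+L)\sim2(\log L)/(1-\epsilon)$. Thus $\Delta_n(s)\to0$, and Proposition 3 applies.

(ii) The value of $S$ belonging to $n^*$ is asymptotic to $H_n/(1-\eta)^2$, which is below $\Lambda(u_n)$ when $\eta$ is small. Then $\delta_{n^*}(\Lambda(u_n))\asymp1$. By (3.7) with $t=\Lambda(u_n)$, we get $\psi_{F_n}(u_n)/\psi(u_n)\to\infty$, and (3.4) follows. $\square$

For light tails the same estimator reaches much larger surpluses.

**Theorem 4** *Let $F$ satisfy Assumption F. Suppose that $\Lambda(y)/y\to\beta\in(0,\infty]$ and that $\int_0^\infty e^{Ry}p(y)dy=1$ for some $0<R<\beta$. Let $k,\epsilon>0$ and*
$$\omega=\min\Big\{\frac12,\ \frac2\pi\arccos\sqrt{R/\beta}\Big\}.$$

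*(i) Let $k<\omega$. Let $(F_n)$ be any sequence in a fixed class $\mathcal F(M',\gamma')$ whose log-quantile functions converge uniformly to $q$, for example $F_n=F$. Under $F_n$, with probability tending to one,*
$$\sup_{0\le u\le n^k}\big|\hat\psi_n(u)/\psi_{F_n}(u)-1\big|\le n^{k-\omega+\epsilon}.$$

*(ii) The relative error $\min\{\frac12,n^{k-\omega-\epsilon}\}$ is unattainable at $(F,n^k)$, with a neighbouring sequence of the kind allowed in (i).*

**Proof.** (i) Let $p_n$ and $\Lambda_n$ belong to $F_n$. For some $\epsilon_n\to0$ we have $\overline F(e^{\epsilon_n}y)\le\overline F_n(y)\le\overline F(e^{-\epsilon_n}y)$. So $\overline F_n(y)\le Ce^{-\beta'y}$ for each $\beta'<\beta$. By dominated convergence, $F_n$ has an adjustment coefficient $R_n\to R$, and the first two moments of the density $e^{R_ny}p_n(y)$ converge. Thus Lemma 5 holds with constants free of $n$.

By (3.6) we can choose $\gamma_1\in(R/\beta,1)$ with $\kappa_{\gamma_1}(0)>\max\{k,\omega-\epsilon\}$. Taking $\beta'>R/\gamma_1$ gives $R_ny\le\gamma_1\Lambda_n(y)-y/C+C$. Let $r=C\delta_n(\Lambda_n)p_n$ be the bound in (3.2). By (3.1),
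$$J:=\int_0^\infty e^{R_ny}r(y)\,dy\le CL^3\sup_{t\ge0}e^{-V(t)-(1-\gamma_1)t}=CL^3n^{-\kappa_{\gamma_1}(0)} .$$
In particular $\int(p_n+r)<1$.

Put $W=\sup_{v\le n^k}e^{R_nv}\Psi[p_n+r](v)$, which is finite. Lemmas 4(iii) and 5 give
$$e^{R_nu}\big(\Psi[p_n+r](u)-\psi_{F_n}(u)\big)\le Cn^kJW,\qquad0\le u\le n^k .$$
Hence $W\le1+Cn^kJW$, and so $W\le2$ because $n^kJ\to0$. Since $e^{R_nu}\psi_{F_n}(u)\ge1/C$, Lemma 4(i) bounds the relative error on $\Omega_n$ by $Cn^kJ$.

(ii) We have $q(t)\le\log t+C$ for large $t$. By (A.1), $q(t)\ge q(s)+(2M)^{-1}sq'(s)\log(t/s)$ for $t\ge s\ge M$. Letting $t\to\infty$ shows that $sq'(s)\le2M$, so Proposition 2(iii) applies to $F_n=G_{n^*}$.

Let $u=n^k$ and $t=zL$ with $z>0$. Then $Q(t+1)\le u/2$ and $RQ(t)/t\to R/\beta$. In Lemma 4(iii), keep only $v\le u/2$ and $Q(t)\le y\le Q(t+1)$. By Lemma 5, (3.3) and (A.6),
$$\frac{\psi_{F_n}(u)}{\psi(u)}-1\ge C^{-1}u\,\delta_{n^*}(t)\,e^{RQ(t)}\int_{Q(t)}^{Q(t+1)}\overline F(y)\,dy\ge n^{k-(1-R/\beta)z+o(1)}\,\delta_{n^*}(zL).$$
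By (3.5) and (3.6), this exceeds $n^{k-\omega-\epsilon/2}$ for suitable $z$ and $\eta$. Now use (3.4). $\square$

## 4 Examples

Suppose that $q$ is holomorphic in a right half-plane and that, for some $\sigma\in[0,1]$, $z^\sigma q'(z)$ tends uniformly to a positive limit as $\operatorname{Re}z\to\infty$. Then $|q'(z)|\le Cq'(s)(s/|z|)^\sigma$, so (F1) holds for large $M$. Condition (F2) holds for large $M$ with any $\gamma$ between $\lim q'(s)$ and 1. Condition (F3) holds for large $M$ because $\lambda\mu<c$. Scale parameters do not affect $q'$ and are omitted.

**Example 1** *Weibull and exponential claims.* If $\overline F(y)=\exp(-y^\tau)$, then $q'(z)=1/(\tau z)$. For $\tau=1$ we have $R/\beta=1-\lambda\mu/c$. Thus $\omega=\frac12$ when $c\le2\lambda\mu$, and $\omega=\frac13$ when $c=4\lambda\mu$. In the latter case the sample mean of $e^{RX}$ converges only at rate $n^{-1/4}$.

**Example 2** *Pareto and Burr claims.* If $\overline F(y)=(1+y^\tau)^{-\alpha}$ with $\alpha\tau>1$, then
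$$q'(z)=\frac1{\alpha\tau(1-e^{-z/\alpha})}\longrightarrow\frac1{\alpha\tau}.$$

**Example 3** *Gamma claims.* For shape $\alpha$,
$$\overline F(y)=\frac{y^{\alpha-1}e^{-y}}{\Gamma(\alpha)}\int_0^\infty(1+v/y)^{\alpha-1}e^{-v}dv .$$
The integral tends to 1 as $|y|\to\infty$ in $|\arg y|<3\pi/4$. So for large $|y|$ in this sector, $\Lambda$ is holomorphic and $\Lambda(y)=y+O(\log|y|)$. When $\operatorname{Re}z$ is large, Rouché's theorem gives a unique root $Q(z)$ of $\Lambda(y)=z$ in $|y-z|<|z|/2$. This root is holomorphic in $z$, and $Q(z)\sim z$. Cauchy's estimate gives $\Lambda'(Q(z))\to1$. Hence $zq'(z)\to1$.

**Example 4** *Lognormal claims.* If $\log X\sim\mathcal N(0,\tau^2)$, then $q(s)=\tau\sqrt{2Q_0(s-\log2)}$ for $s>\log2$, where $Q_0$ belongs to the Gamma law with shape $\frac12$. By Example 3, $z^{1/2}q'(z)\to\tau/\sqrt2$.

The law $F_e$ is subexponential in Examples 2 and 4, and in Example 1 with $\tau<1$ (see Embrechts et al. (1997), Chapter 1). Whenever these laws have finite variance, they share the optimal exponent (1.1). It equals about $0.105$ at the edge of the sample, $k=1$, and about $0.051$ at $k=2$.

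## 5 Concluding remarks

Under Assumption F, one kernel estimator serves light and heavy tails, and the exponents obtained for it cannot be improved. An estimator designed for a narrower tail model may be faster at a particular distribution. Our lower bounds show that it then fails to keep that speed along a neighbouring sequence.

There are two limitations. First, analyticity is an assumption that the data cannot confirm, although Remark 4 shows that ordinary smoothness is not enough. Second, the results are asymptotic and the logarithmic factors are not small. For instance, $H_n$ exceeds $\log n$ only when $n$ is above roughly $10^{38}$. We report no simulations and make no claim about finite samples.

## A Proofs of Propositions 1–3

Taking real arguments in (F1) gives
$$\frac{s}{2Mt}\,q'(s)\le q'(t)\le2Mq'(s),\qquad M\le s\le t .\tag{A.1}$$
By (F2), $q$ increases strictly to infinity on $[M,\infty)$, and $\Lambda(Q(s))=s$ there.

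**Proof of Proposition 1.** Write $X_{(j)}=Q(-\log Z_j)$, where $Z_1\le\dots\le Z_n$ are uniform order statistics. Chernoff's bounds for the binomial law give
$$\mathbb P(|nZ_j/j-1|>\epsilon)\le2e^{-j\epsilon^2/3},\qquad 0<\epsilon\le\tfrac12 .$$
Let $\Omega_n$ be the event that $|nZ_j/j-1|\le3\sqrt{L/j}$ for all $j\ge n^{1/3}$. Its probability is at least $1-2n^{-2}$. On $\Omega_n$,
$$\tilde q(s)=q(\tilde T(s)),\qquad|\tilde T(s)-s|\le C\sqrt L\,e^{(s-L)/2},\qquad0<s\le2L/3,\tag{A.2}$$
where $\tilde T(s)=-\log Z_{\lceil ne^{-s}\rceil}$. This range contains $(0,a+b+1]$ because $2/\pi<2/3$.

For $s\le S$ put $\epsilon_n(s)=a(s+L)e^{-V(s)}$. Then $\epsilon_n(s)=a^{-2}\delta_n(s)\le Ca^{-2}$. We claim that on $\Omega_n$ there is a function $T$ with
$$\hat q(s)=q(T(s)),\qquad|T(s)-s|\le C\epsilon_n(s),\qquad0<s\le S.\tag{A.3}$$
For $s\le a+b+1$ this follows from (A.2), since there $e^{(s-L)/2}\le C\sqrt L\,e^{-V(s)}$.

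Now let $s=a+x\le S$ with $x>b+1$. We first bound the bias. Put $h(z)=q(a+z)-q(a)$. By (F1), $h(z)=O(|z|)$ on $\operatorname{Re}z\ge0$, and
$$|h(iy)|\le Mq'(s)\int_0^{|y|}\Big(1+\frac s{|a+iv|}\Big)dv\le Cq'(s)\,(|y|+s\log s).$$
Since $\log s\le2a$, Lemma 2 gives
$$\Big|q(s)-q(a)-\int_0^bK(x,t)h(t)\,dt\Big|\le Cq'(s)\,as\,e^{-V(x)} .\tag{A.4}$$

Next we bound the random part. By (A.1), (A.2) and $e^{a/2}=\sqrt L$,
$$|\tilde q(a+t)-q(a+t)|\le Cq'(s)\,\frac s{a+t}\,L\,e^{(t-L)/2},\qquad0\le t\le b .\tag{A.5}$$
The right side increases in $t$, because $a\ge2$. So replacing $q$ by $\tilde q$ changes the integral in (A.4) by at most
$$Cq'(s)Le^{-V(x)}\int_0^b\frac{s\,dt}{(a+t)(x-t)}\le Cq'(s)\,aL\,e^{-V(x)},$$
where we used $s=(a+t)+(x-t)$. Since $V(x)\le(L-b)/2$, (A.5) also gives $|\tilde q(a)-q(a)|\le Cq'(s)se^{-V(x)}$.

As $V(x)\ge V(s)$, these three bounds yield $|\hat q(s)-q(s)|\le Cq'(s)\epsilon_n(s)$. By (A.1), $q'\asymp q'(s)$ on $[s-1,s+1]$. This proves (A.3). In particular $|T(s)-s|<1$ on $(0,S]$.

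Finally, fix $y$ and put $s=\Lambda(y)$. Given the sample, $1-\hat F_n(y)=\mathbb P(T(E\wedge S)>s)$. Suppose that $s\le S-1$. By (A.3) and (3.1), the events $\{T(E\wedge S)>s\}$ and $\{E>s\}$ can differ only when $|E-s|\le C\epsilon_n(s)$, which has probability at most $C\epsilon_n(s)e^{-s}$. If $s>S-1$, then $1-\hat F_n(y)\le e^{1-s}$ and $\delta_n(s)\asymp1$. In both cases (3.2) follows. $\square$

**Proof of Proposition 2.** Let $\vartheta=1-\eta/2$ and $V_1(x)=\vartheta L\,\kappa(x/(\vartheta L))$. Let $g$ be the function of Lemma 3 with $\vartheta L$ in place of $L$. Define $G_n$ as the neighbouring sequence given by
$$g_n(z)=a^{-2}(1+z/S)^{-2}g(z).$$
Then $|g_n|\le a^{-2}$ on the right half-plane.

(i) Write $q_n=q\circ T_n$, where $T_n(s)=s$ for $s\le M$ and $T_n(s)\ge s$ otherwise. Put $s_0=(1-3\eta/4)L$. By convexity, $V_1(s)\ge(\vartheta L-s)/2$. Hence Lemma 3 and (A.1) give, for $M\le s\le s_0$,
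$$g_n(s)+\frac{q_n(s)-q(s)}{q'(s)}\le L^Ce^{(s-\vartheta L)/2}\le L^Cn^{-\eta/8}.$$
The ratio $q''/q'$ is bounded on $[M,\infty)$. For $s\ge M+1$ this follows from (F1) and Cauchy's estimate, and on $[M,M+1]$ from compactness. Since $T_n'(s)=(1+g_n(s))\,q'(s)/q'(T_n(s))$, we obtain
$$|T_n(s)-s|+|T_n'(s)-1|\le L^Ce^{(s-\vartheta L)/2},\qquad M<s\le s_0 .$$
The squared Hellinger distance between the laws of $T_n(E)$ and $E$ is
$$\int_0^\infty\Big(1-\sqrt{T_n'(s)e^{s-T_n(s)}}\Big)^2e^{-s}ds\le L^Cn^{-\vartheta}+2e^{-s_0}=o(n^{-(1-\eta)}),$$
where we split the integral at $s_0$. Applying $Q$ does not increase this distance. The squared distance is subadditive over independent observations, so (i) follows.

(ii) Let $y=Q(s)$ with $s\ge M+1$, and define $d\in[0,s-M]$ by $q_n(s-d)=q(s)$. Then $\overline G_n(y)/\overline F(y)=e^d\ge1+d$. If $d\le s/2$, then (A.1) gives
$$\frac{q'(s)}{2M}\int_M^sg_n\le q_n(s)-q(s)=q_n(s)-q_n(s-d)\le8M\,q'(s)\,d .$$
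Thus $d\ge C^{-1}\int_M^sg_n$. This also holds if $d>s/2$, because $g_n\le1$.

As $\delta_n$ is constant beyond $S$, it suffices to bound this integral from below for $M+1\le s\le S$. For $\vartheta s\le t\le s$ we have $V_1(t)\le V_1(\vartheta s)=\vartheta V(s)$. Integrating the lower bound of Lemma 3 over $[M\vee\vartheta s,\,s]$ gives
$$\frac1{\delta_n(s)}\int_M^sg_n\ge\frac{s}{Ca^5(s+L)}\,e^{\eta V(s)/2}.$$
For $s\le L$ the right side is at least a positive power of $n$, since $V(s)\ge\kappa(1)L$. For $L\le s\le S$ it is at least $L^\eta/(Ca^5)$, since $V(s)\ge V(S)\ge2\log L$. This proves (3.3).

(iii) If $sq'(s)$ is bounded, then
$$0\le q_n-q\le Ca^{-2}\int_M^\infty\frac{dt}{t(1+t/S)^2}\le\frac Ca\longrightarrow0.\qquad\square$$

**Proof of Proposition 3.** Under the substitution $y=Q(t)$, $t\ge M$, the measure $\overline F(y)dy$ becomes $w(t)dt$, where $w(t)=q'(t)e^{q(t)-t}$. By (A.1) and (F2), for $M\le t\le t'$,
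$$w(t')\le Cw(t)e^{-(1-\gamma)(t'-t)},\qquad\int_t^{t+1}w\asymp\int_t^\infty w\asymp w(t),\qquad w(t)\ge\frac{Q(M)e^{-t}}{Mt}.\tag{A.6}$$
It follows that $\mu\asymp Q(M)$ and that
$$C^{-1}t^{-1}e^{-t}\le\overline F_e(Q(t))\le Ce^{-(1-\gamma)t},\qquad t\ge M .\tag{A.7}$$
By the upper bound in (A.7) and (F3), there is $\epsilon_0=\epsilon_0(M,\gamma)>0$ such that $\int pe^{\epsilon_0(1+\Lambda)}\le1$.

Fix $u$ with $\Lambda(u)\le s$. The lower bound in (A.7), (F3) and the inequality $\psi(u)\ge\int_u^\infty p$ give $\log(1/\psi(u))\le Cs$. Let $r=C\delta_n(\Lambda)p$ be the bound in (3.2). By (A.6) and the monotonicity of $\delta_n$,
$$\int_u^\infty r\le C\,\bar\delta_n(\Lambda(u)\vee M)\int_u^\infty p .$$
Put $\phi(y)=1+\Lambda(y\wedge u)$ and $\epsilon=C_1\Delta_n(s)/s$, with $C_1$ a large constant. Since $\delta_n\le\bar\delta_n$, we have
$$r\le\epsilon\phi p\ \text{ on }(0,u],\qquad\int_u^\infty r\le\int_u^\infty\epsilon\phi p .$$
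The hypothesis on $\Delta_n(s)$ ensures that $\epsilon\le\epsilon_0$, and so $\int(p+r)\le\int pe^{\epsilon\phi}\le1$.

The values of $p$ beyond $u$ enter (2.1) only through their integral. This fact and Hölder's inequality give
$$\Psi[p+r](u)\le\Psi[pe^{\epsilon\phi}](u)\le\psi(u)^{1-\epsilon/\epsilon_0}\,\big(\Psi[pe^{\epsilon_0\phi}](u)\big)^{\epsilon/\epsilon_0}\le\psi(u)\,e^{C\Delta_n(s)} .$$
Lemma 4(i) completes the proof. $\square$

## B Lemmas and Proofs

In Lemmas 1–3, $L\ge3$ is any real number, and $b$, $V$, $\theta$, $K$ are defined from it as in Section 2. Let
$$\nu(dt)=\frac{\sqrt{b^2-t^2}}{2\pi t}\,dt\quad\text{on }(0,b),\qquad\Phi(z)=\int\log\frac{z+t}{z-t}\,\nu(dt),\quad z\notin[-b,b],$$
with the principal logarithm.

**Lemma 1** *We have $\Phi(x)=V(x)$ for $x>b$, and $\Phi(t\pm i0)=(L-t)/2\mp i\theta(t)$ for $0<t\le b$. Further,*
$$V(x)=\int\log\Big|\frac{x+t}{x-t}\Big|\,\nu(dt),\qquad x>0.\tag{B.1}$$
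*The real part of $\Phi$ vanishes on the imaginary axis and is at most $L/2$ everywhere.*

**Proof.** The Stieltjes transform of the semicircle law gives
$$\Phi'(z)=-\frac1{2\pi z}\int_{-b}^b\frac{\sqrt{b^2-t^2}}{z-t}\,dt=-\frac12+\frac{\sqrt{z^2-b^2}}{2z},$$
where $\sqrt{z^2-b^2}\sim z$ at infinity. Since $\Phi(\infty)=0$, (2.2) shows that $\Phi=V$ on $(b,\infty)$. In particular $\Phi(b)=(L-b)/2$. On the two sides of the slit the root equals $\pm i\sqrt{b^2-t^2}$, and integration from $b$ gives the boundary values.

Taking real parts and using monotone convergence yields (B.1). On the imaginary axis $|z+t|=|z-t|$. Finally, $|z+t|/|z-t|\le(|z|+t)/\big||z|-t\big|$, so that $\operatorname{Re}\Phi(z)\le V(|z|)\le L/2$. $\square$

**Lemma 2** *Let $h$ be holomorphic near $\{\operatorname{Re}z\ge0\}$, with $h(z)=O(1+|z|)$ on that half-plane. For $x>b$,*
$$\Big|h(x)-\int_0^bK(x,t)h(t)\,dt\Big|\le\frac2\pi\,e^{-V(x)}\int_{-\infty}^\infty\frac{x^2\,|h(iy)|}{(x^2+y^2)^{3/2}}\,dy .$$

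**Proof.** Apply the residue theorem to
$$\frac{h(z)e^{\Phi(z)}}{z-x}\Big(\frac{2x}{x+z}\Big)^2$$
in the right half-plane slit along $(0,b]$. By Lemma 1 this function is bounded near $0$ and is $O(|z|^{-2})$ at infinity. So small arcs about $0$ and large semicircles contribute nothing in the limit. The residue at $x$ is $h(x)e^{V(x)}$.

The upper side of the slit is traversed from $0$ to $b$, and the lower side in the opposite direction. Since
$$e^{\Phi(t+i0)}-e^{\Phi(t-i0)}=-2i\,e^{(L-t)/2}\sin\theta(t),$$
the slit contributes $e^{V(x)}\int_0^bK(x,t)h(t)\,dt$ after division by $2\pi i$. On the imaginary axis $|e^\Phi|=1$, which gives the stated remainder. $\square$

**Lemma 3** *There is a holomorphic function $g$ on $\{\operatorname{Re}z>0\}$ with $|g|\le1$ and*
$$e^{-V(x)}\le g(x)\le L^Ce^{-V(x)},\qquad x>0,$$
*where $C$ is an absolute constant.*

**Proof.** For $v>0$ define $t(v)\in(0,b)$ by $\nu((t(v),b))=2v$. This function decreases exponentially fast as $v\to\infty$. Hence the products
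$$B_\xi(z)=\prod_{j\ge0}\frac{z-t(j+\xi)}{z+t(j+\xi)},\qquad0<\xi<1,$$
converge in the right half-plane. They are bounded by 1 and real on $(0,\infty)$. Put
$$g(z)=\int_0^1B_\xi(z)^2\,d\xi .$$

Fix $x>0$ and let $\varphi(v)=\log\big|(x+t(v))/(x-t(v))\big|\ge0$. By (B.1),
$$V(x)=2\int_0^\infty\varphi(v)\,dv,\qquad-\log B_\xi(x)^2=2\sum_{j\ge0}\varphi(j+\xi).$$
The average over $\xi$ of the second expression equals the first. So Jensen's inequality gives $g(x)\ge e^{-V(x)}$.

The function $\varphi$ increases up to some $v_0\ge0$ and decreases afterwards. Comparing each $v$ with the nearest point $j+\xi$ in the direction of $v_0$ gives
$$\sum_{j\ge0}\varphi(j+\xi)\ge\int_{|v-v_0|>1}\varphi(v)\,dv .$$
The omitted part of (B.1) is an integral over a set of $\nu$-mass at most 4. In the variable $\ell=\log(t/x)$, the integrand is $\log\coth(|\ell|/2)\le\log(1+2/|\ell|)$, and $\nu$ has density at most $b/(2\pi)$. The omitted part is therefore at most
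$$4\log(1+2b)+\frac b{2\pi}\int_{|\ell|\le1/b}\log(1+2/|\ell|)\,d\ell\le C\log L .$$
Thus $B_\xi(x)^2\le L^Ce^{-V(x)}$ for every $\xi$. $\square$

In the last two lemmas, $p,\tilde p,r$ are arbitrary nonnegative functions, every argument of $\Psi$ has integral at most 1, and $\mathcal U=\sum_{j\ge0}p^{*j}$ is the renewal measure of $p$.

**Lemma 4** *(i) If $|\tilde p-p|\le\epsilon r$ with $0\le\epsilon\le1$, then $|\Psi[\tilde p]-\Psi[p]|\le\epsilon\,(\Psi[p+r]-\Psi[p])$.*

*(ii) If $\int_y^\infty p\le\int_y^\infty\tilde p$ for all $y\ge0$, then $\Psi[p]\le\Psi[\tilde p]$.*

*(iii) For $u\ge0$,*
$$\Psi[p+r](u)-\Psi[p](u)=\int_{[0,u]}\int_0^\infty r(y)\,\Psi[p+r](u-v-y)\,dy\;\mathcal U(dv)\ \ge\int_u^\infty r(y)\,dy .$$

**Proof.** For (i), expand the products in (2.1) using $\tilde p=p+(\tilde p-p)$. Each term containing $\tilde p-p$ is bounded in modulus by $\epsilon$ times the corresponding term with $r$.

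For (ii), $\Psi[p](u)$ is the probability that a random walk ever exceeds $u$, when its steps have density $p$ and equal $-\infty$ with the remaining probability. The hypothesis orders the steps stochastically.

For (iii), expand $\Psi[p+r](u)$ and split each product at its first factor $r$. The inequality keeps only $v=0$ and $y>u$. $\square$

**Lemma 5** *Let $R>0$ and let $e^{Ry}p(y)$ be a probability density with finite first two moments $m_1,m_2$. For $u\ge0$,*
$$e^{-Rm_2/m_1}\le e^{Ru}\Psi[p](u)\le1,\qquad\frac u{m_1}\le\int_{[0,u]}e^{Rv}\,\mathcal U(dv)\le\frac u{m_1}+\frac{m_2}{m_1^2}.$$

**Proof.** Let $O_u$ be the overshoot over $u$ of the random walk with this step density. Lorden (1970) proved that $\mathbb EO_u\le m_2/m_1$. By (2.1), $e^{Ru}\Psi[p](u)=\mathbb Ee^{-RO_u}$, so Jensen's inequality gives the first claim. The integral is the expected number of steps needed to exceed $u$. By Wald's identity it equals $(u+\mathbb EO_u)/m_1$. $\square$

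## References

[1] AIZENBERG, L. (1993). *Carleman's Formulas in Complex Analysis*. Kluwer, Dordrecht.

[2] ALBERT, C., DUTFOY, A., GIRARD, S. (2020). Asymptotic behavior of the extrapolation error associated with the estimation of extreme quantiles. *Extremes* **23**, 349-380.

[3] BATENKOV, D., DEMANET, L., MHASKAR, H.N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems* **35**, 015011.

[4] CAI, T.T., LOW, M.G. (2015). A framework for estimation of convex functions. *Statistica Sinica* **25**, 423-456.

[5] CROUX, K., VERAVERBEKE, N. (1990). Nonparametric estimators for the probability of ruin. *Insurance: Mathematics and Economics* **9**, 127-130.

[6] DEMANET, L., TOWNSEND, A. (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics* **19**, 297-331.

[7] DE VALK, C. (2016). Approximation of high quantiles from intermediate quantiles. *Extremes* **19**, 661-686.

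[8] EMBRECHTS, P., KLÜPPELBERG, C., MIKOSCH, T. (1997). *Modelling Extremal Events for Insurance and Finance*. Springer, Berlin.

[9] EMBRECHTS, P., VERAVERBEKE, N. (1982). Estimates for the probability of ruin with special emphasis on the possibility of large claims. *Insurance: Mathematics and Economics* **1**, 55-72.

[10] FREES, E.W. (1986). Nonparametric estimation of the probability of ruin. *ASTIN Bulletin* **16**, 81-90.

[11] GRANDELL, J. (1979). Empirical bounds for ruin probabilities. *Stochastic Processes and their Applications* **8**, 243-255.

[12] HENKES, Y., VAN PARYS, B.P.G., ZWART, B. (2026). Decision-centric large deviations for data-driven capital buffers in ruin models. arXiv:2607.17732.

[13] HIPP, C. (1989). Estimators and bootstrap confidence intervals for ruin probabilities. *ASTIN Bulletin* **19**, 57-70.

[14] HUANG, Z., LAM, H., LIU, Z. (2024). Propagation of input tail uncertainty in rare-event estimation: a light versus heavy tail dichotomy. arXiv:2401.00172.

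[15] IBRAGIMOV, I. (2001). Estimation of analytic functions. In *State of the Art in Probability and Statistics*, IMS Lecture Notes Monograph Series **36**, 359-383.

[16] LORDEN, G. (1970). On excess over the boundary. *Annals of Mathematical Statistics* **41**, 520-527.

[17] PITTS, S.M. (1994). Nonparametric estimation of compound distributions with applications in insurance. *Annals of the Institute of Statistical Mathematics* **46**, 537-555.

[18] SAFF, E.B., TOTIK, V. (1997). *Logarithmic Potentials with External Fields*. Springer, Berlin.

[19] TREFETHEN, L.N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* **60**, 901-915.

[20] WEISSMAN, I. (1978). Estimation of parameters and large quantiles based on the k largest observations. *Journal of the American Statistical Association* **73**, 812-815.

[21] ZHANG, Z., YANG, H., YANG, H. (2014). On a nonparametric estimator for ruin probability in the classical risk model. *Scandinavian Actuarial Journal* **2014(4)**, 309-338.
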